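\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\gu}{\mathtt{gu}}
\newcommand{\Acc}{\mathtt{Acc}}
\newcommand{\Nb}{\mathtt{Nb}}

\newtheorem{obs}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Reaching and Computing Equilibria of Liquid Democracy in Tree-Like Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy, a voter may vote, abstain, or hand her vote to a neighbor in a social network, who may pass it on. Escoffier, Gilbert and Pass-Lanneau studied the game in which each voter ranks her possible final representatives. They proved that trees are the only connected networks that always have an equilibrium, and that deciding existence is NP-complete in general and W[1]-hard for the treewidth. We strengthen both sides of this result.

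Suppose that each of $n$ voters accepts at most $a$ representatives. On a tree, we show that from every starting point some sequence of at most $n(a+3)$ best responses reaches an equilibrium. This is asymptotically optimal, with its leading constant, when $1\ll a\ll n$. On any network given with a tree decomposition of width $t$, we decide existence in randomized time $(2a+1)^t n^{O(1)}$ and in deterministic time $(9a+1)^t n^{O(1)}$. This answers an open question of the same authors. For every $a\ge2$, the base $2a+1$ is optimal under the (randomized) Strong Exponential Time Hypothesis. Finally, if $\mathrm{FPT}\ne\mathrm{W}[1]$, existence is decidable in polynomial time on a recursively enumerable class of networks closed under subdivision iff the class has bounded treewidth.
\end{abstract}

\section{Introduction}

\emph{Liquid Democracy} (LD) lets voters delegate transitively. A ballot travels along a chain of delegations until it meets someone who votes, called the \emph{guru} of the voters on the chain. In a Social Network (SN), each link of the chain has to be an edge. A voter thus chooses only the first link, while she cares about the far end, and she may want to revise her choice whenever somebody else does.

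Escoffier, Gilbert and Pass-Lanneau~\cite{EGP19} described how the stability of this process depends on the SN. Their main result has two sides. On a tree an equilibrium always exists, and optimal ones can be computed in polynomial time. Every other connected SN has a preference profile without equilibrium, and deciding existence is NP-complete for maximum degree 5 and W[1]-hard for the treewidth.

\paragraph{Aim of this paper.}
Each side leaves a gap. The existence theorem does not say whether voters can get to an equilibrium from their current delegations. This is a real concern: best responses may cycle on a path, and on a complete SN there may be an equilibrium while none is reachable~\cite{EGP19}. The hardness theorems do not say where tractability ends. In particular, it is asked in~\cite{EGP19} whether existence is fixed parameter tractable (FPT) in the treewidth together with the largest number $a$ of gurus that a voter accepts. We address both gaps.

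\paragraph{Our results.}
For trees, we replace existence by reachability, with a sharp bound. From any delegations, at most $n(a+3)$ suitably ordered best responses lead to an equilibrium, and $(a-1)(n+1-a/2)$ may be necessary. At the cost of $n^{O(\log(a+2))}$ steps, the order can be fixed from the tree and $a$ alone.

Beyond trees, we answer the open question positively and determine the base of the exponential. Given a tree decomposition of width $t$, a randomized algorithm runs in time $(2a+1)^tn^{O(1)}$. For each $a\ge2$, no smaller base is possible if the Strong Exponential Time Hypothesis (SETH) holds for randomized algorithms. We also prove W[1]-hardness on every recursively enumerable class of unbounded treewidth that is closed under subdivision, for instance planar SNs of maximum degree 3. This holds for a more restrictive parameter than the treewidth, namely the number of edges one must delete to obtain a forest.

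\section{Related Work}

\textit{When are delegations stable?}
Our model is that of~\cite{EGP19}, which is the closest earlier work. Its authors also considered restricted preferences, such as single-peaked ones, when everyone can delegate to everyone~\cite{EGP20}. Other delegation games are driven by accuracy~\cite{BGL} or by uncertain turnout~\cite{Brill}, and approximate equilibria are studied in~\cite{NSV}. We know of no earlier answer to the question on treewidth.\\

\textit{Can a stable state be reached?}
The classical result of this kind is due to Roth and Vande Vate~\cite{RV}, for two-sided matching. Games in which an equilibrium is reachable from every state are called weakly acyclic~\cite{FJS}. For coalition formation on trees, stable outcomes exist by results of Demange~\cite{Dem} and of Igarashi and Elkind~\cite{IE}. Fanelli et al.~\cite{FGIM} study the preferences for which \emph{all} sequences of deviations converge in that setting. We keep preferences unrestricted and bound the \emph{shortest} converging sequence. Like the existence proofs in~\cite{Dem,IE}, ours works upwards from the leaves, but it must start from a given state and use only best responses.\\

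\textit{How does the complexity depend on the treewidth?}
Lampis and Lu~\cite{LL} study this question for graphical games, where a payoff depends only on the actions of neighbors. A guru depends on a whole chain of actions, so we use tools made for connectivity problems: Cut\&Count~\cite{CC} and the determinant method~\cite{BCKN}, the latter written with anticommuting variables as in~\cite{CJSSS}. Our SETH bound follows the layout of Lokshtanov, Marx and Saurabh~\cite{LMS} and Lampis~\cite{Lam}. Using grid minors to prove hardness on all classes of unbounded treewidth is an idea from constraint satisfaction~\cite{Gro}. Both of our reductions borrow two devices from~\cite{EGP19}: mutually accepting voters make a choice, and three cyclically accepting voters punish a wrong one.

\section{Notations and Settings}

\subsection{Delegation functions and equilibria}

The SN is an undirected graph $\G$ on a set $\N$ of $n$ voters, and $\Nb(i)$ is the neighborhood of $i$. A \emph{delegation function} $d$ assigns to each voter a choice $d(i)\in\{i,0\}\cup\Nb(i)$, meaning that she votes, abstains or delegates. The guru $\gu(i,d)$ is the voting voter reached from $i$ by following $d$. It is $0$ if the chain ends with an abstention or runs into a cycle.

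Voter $i$ has a strict linear order $\succ_i$ on the set $\N\cup\{0\}$ of \emph{outcomes}. She is \emph{stable} if $\gu(i,d)\succeq_i g$ for all $g$ in
\[
\{i,0\}\cup\{\gu(j,d): j\in\Nb(i)\}.
\]
An \emph{equilibrium} is a delegation function in which all voters are stable. In a \emph{move}, an unstable voter changes her choice so as to obtain the best outcome in the displayed set. As in~\cite{EGP19}, if this outcome is $0$ she abstains herself.

Let $\delta(i)$ be the outcome that $i$ prefers among $i$ and $0$. She is an \emph{abstainer} if $\delta(i)=0$. She \emph{accepts} the members of $\Acc(i)=\{g:g\succ_i\delta(i)\}$, and we put $L(i)=\Acc(i)\cup\{\delta(i)\}$. Throughout, $a$ is an upper bound on all $|\Acc(i)|$; the least such bound is called $\mathtt{maxa}$ in~\cite{EGP19}. Parts of a preference order that we do not specify are arbitrary.

Call a voter \emph{direct} if she is adjacent to everyone she accepts. Since every guru other than $0$ votes, the definitions give the following.

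\begin{obs}\label{obs}
Let $i$ be a non-abstainer. Let $g$ be her favorite voting member of $\Acc(i)$, or $g=i$ if there is none. If her guru is $g$, she is stable. If she is direct, the converse holds too.
\end{obs}

\subsection{Problems investigated}

The existence problem \textbf{EX} asks whether a given SN and preference profile admit an equilibrium. Our algorithms solve a more general problem.\\

\noindent\fbox{\parbox{0.97\columnwidth}{
\textbf{MINCOST}\\
\emph{INSTANCE:} An SN, a profile, and costs $\Phi_i(g)\in\{0,\dots,n\}$.\\
\emph{TASK:} Find an equilibrium $d$ minimizing $\sum_i\Phi_i(\gu(i,d))$, or report that there is no equilibrium.}}\\

Besides \textbf{EX}, this covers three problems solved on trees in~\cite{EGP19}. For \textbf{MINDIS} (least total dissatisfaction), $\Phi_i(g)$ is the rank of $g$ minus one. For \textbf{MINABST} (least abstention), outcome $0$ costs 1. For \textbf{MEMB} (can a given voter $i$ be a guru?), voter $i$ pays 1 for every outcome but $i$.

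In a \emph{Best Response Dynamics} (BRD), a token is handed to one voter at a time, and its holder moves if she is unstable. Every finite sequence of moves is the beginning of a BRD. We ask how many moves are needed to reach an equilibrium.

\subsection{Summary of results and outline}

Table~\ref{tab} compares our results with those of~\cite{EGP19}. Section~\ref{sec:hard} contains the lower bounds, Section~\ref{sec:alg} the algorithms, and Section~\ref{sec:conv} the dynamics on trees. The last of these can be read independently of the other two.

\begin{table}[h]
\centering\small
\begin{tabular}{|p{2.4cm}|p{3.1cm}|p{5.4cm}|}
\hline
 & In~\cite{EGP19} & Here\\ \hline
Trees & an equilibrium exists & one is reachable from any start in $n(a+3)$ moves (Thm.~\ref{thm:conv})\\ \hline
Polynomial cases & trees & bounded treewidth (Cor.~\ref{cor})\\ \hline
Parameters $t$, $a$ & open & randomized $(2a+1)^tn^{O(1)}$, SETH-tight for $a\ge2$ (Thms.~\ref{thm:seth},~\ref{thm:alg})\\ \hline
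W[1]-hardness & for the treewidth & for the cyclomatic number, on planar SNs of maximum degree 3 (Thm.~\ref{thm:class})\\ \hline
\end{tabular}
\caption{Comparison with previous results.}\label{tab}
\end{table}

\section{Existence of equilibria: lower bounds}\label{sec:hard}

No instance in this section has abstainers. We refer to~\cite{book} for tree decompositions, for SETH, and for the Exponential Time Hypothesis (ETH).

\subsection{Few acceptable gurus}

We use the following theorem of Lampis~\cite[Theorem~2]{Lam}. Under SETH, for all $B\ge2$ and $\varepsilon>0$ there is a $q$ such that satisfiability of constraints of arity $q$, on $r$ variables with a domain of size $B$, cannot be decided in time $(B-\varepsilon)^r$ times a polynomial.

Our reduction stores one of $2a+1$ values in a single voter. Either she votes, or she receives one of $a$ gurus from one of two sides.

\begin{theorem}\label{thm:seth}
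Fix $a\ge2$ and $\varepsilon>0$. Under SETH, \textbf{EX} cannot be solved in time $(2a+1-\varepsilon)^tn^{O(1)}$ when each voter accepts at most $a$ gurus, even if a path decomposition of width $t$ is given. The same holds for randomized algorithms if SETH holds for them.
\end{theorem}

\begin{proof}
Give a voter the \emph{value} 1 if she votes and 0 otherwise. We use three gadgets. Their voters are direct, so their behavior in equilibrium follows from Observation~\ref{obs}.
\begin{itemize}
\item A \emph{switch} consists of two adjacent voters who accept only each other. Exactly one of them votes, and it can be either.
\item A \emph{gate} accepts, and is adjacent to, one or two previously created voters. Her value is the NOR of theirs. Gates can therefore compute any Boolean function.
\item A \emph{test} on a gate $y$ is a triangle $z_1z_2z_3$ with an edge $z_1y$, where $\Acc(z_1)=\{y,z_2\}$, $\Acc(z_2)=\{z_3\}$ and $\Acc(z_3)=\{z_1\}$. If $y$ has value 0, the three values would have to be pairwise different, which is impossible. If $y$ has value 1, the values $0,0,1$ make all three voters stable.
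\end{itemize}

\emph{Construction.}
Take constraints $c_0,\dots,c_{m-1}$ of arity $q$ on variables $1,\dots,r$ with domain $\{-a,\dots,a\}$. Create \emph{sources} $g_1,\dots,g_a$, who accept nobody and hence vote. For each variable $x$ and each column $s\in\{0,\dots,(r+1)m-1\}$, create a \emph{cell} $(x,s)$. It has $\lceil\log_2(2a+1)\rceil$ switches, which encode a number $\sigma(x,s)\in\{-a,\dots,a\}$ through a fixed surjection. Between cells $(x,s)$ and $(x,s+1)$ put a voter $w(x,s)$, called a \emph{wire}, who accepts exactly the sources. She is the right wire of the first cell and the left wire of the second.

For each of its at most two wires $w$ and each $j\in\{1,\dots,a\}$, a cell encoding $\sigma$ has two voters of \emph{index} $j$.
\begin{itemize}
\item A \emph{valve} is adjacent to $w$, to $g_j$ and to a gate $y$. She accepts exactly $y$ and $g_j$, and prefers $y$. The gate $y$ is computed from the switches of the cell. It has value 0 iff $w$ is the right wire and $\sigma=j$, or $w$ is the left wire and $\sigma=-j$. In that case we call the valve \emph{open}.
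\item A \emph{sensor} is adjacent to $w$ and accepts only $g_j$. Her other neighbors are the gates that read her value.
\end{itemize}
Further gates and a test in the cell require that each of its sensors have value 0 iff her index is $|\sigma|$. Finally, column $s$ has a \emph{checker}. It consists of gates reading the switches of at most $q$ cells and of a test, and requires that $\sigma(\cdot,s)$ satisfy $c_{s\bmod m}$. Gates read only switches, sensors and other gates.

Every voter accepts at most $a$ gurus. Cells and checkers have size bounded in terms of $a$ and $q$, so the construction takes polynomial time.

\emph{From an equilibrium to an assignment.}
A valve of index $j$ has guru $g_j$ if she is open, and has her gate as guru otherwise. No gate has a source as guru. Hence a sensor of index $j$ has guru $g_j$ iff her wire does; she then delegates to the wire, and otherwise she votes. It follows that a wire with guru $g_j$ cannot delegate to a sensor. She must delegate to an open valve of index $j$.

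The tests in the two cells beside $w(x,s)$ now give $|\sigma(x,s)|=|\sigma(x,s+1)|$. If this number is $j>0$, the wire has guru $g_j$, so $\sigma(x,s)=j$ or $\sigma(x,s+1)=-j$. Thus $\sigma(x,\cdot)$ can only change from $j$ to $-j$ with $j>0$, and changes at most once. Split the columns into $r+1$ groups of $m$ consecutive columns. Inside some group no variable changes, and its checkers show that the common assignment satisfies all constraints.

\emph{From an assignment to an equilibrium.}
Let all cells of $x$ encode the value $\sigma$ of $x$ in a satisfying assignment. If $\sigma\neq0$, each wire of $x$ has exactly one open valve, of index $|\sigma|$. The wire delegates to this valve, her sensors of index $|\sigma|$ delegate to her, and her other sensors vote. If $\sigma=0$, no valve is open, and the wires and sensors vote. In both cases wires and sensors are stable. All tested gates evaluate to 1, so the remaining voters, who are direct, can be made stable as described above.

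\emph{Width.}
List the cells column by column, in increasing order of $x$ within a column. The bag of $(x,s)$ contains the sources, the voters of this cell, the checker of column $s$ and the cells it reads. It also contains the wires $w(x',s)$ with $x'\le x$ and $w(x',s-1)$ with $x'\ge x$, when they exist. This is a path decomposition of width $r+O_{a,q}(1)$. An algorithm as in the statement would therefore contradict Lampis's theorem. His reduction and ours are deterministic, which gives the last assertion.
\end{proof}

\subsection{Classes of unbounded treewidth}

The \emph{cyclomatic number} of a graph is the least number of edges whose deletion leaves a forest. It is at least the treewidth minus one, and subdividing edges does not change it.

\begin{theorem}\label{thm:class}
Let $\mathcal C$ be a recursively enumerable class of graphs that is closed under edge subdivision and has unbounded treewidth. Then \textbf{EX} on $\mathcal C$ is W[1]-hard parameterized by the cyclomatic number. Moreover, under ETH, \textbf{EX} has no $f(t)n^{o(t)}$ algorithm on planar SNs of maximum degree 3 and treewidth $t$, for any computable $f$.
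\end{theorem}

\begin{proof}
In \textsc{Grid Tiling with $\le$}, each vertex $x$ of the $k\times k$ grid ($k\ge2$) has a nonempty set $S_x\subseteq\{1,\dots,R\}^2$. One must choose $s_x\in S_x$ so that $(s_x)_c\le(s_y)_c$ whenever $y$ is the successor of $x$ in direction $c\in\{1,2\}$. This problem is W[1]-hard for $k$, and has no $f(k)R^{o(k)}$ algorithm under ETH (\cite{MS}; see~\cite[Chapter~14]{book}).

\emph{The network.}
Subdivide each edge $e$ of the grid by a vertex $m_e$, and join $m_e$ to the vertex $e_1$ of a new triangle $e_1e_2e_3$. The resulting graph $H$ is planar, so it is a minor of every graph of large enough treewidth~\cite{RS}. By enumerating $\mathcal C$ we find a graph $G_0\in\mathcal C$ and the branch sets of such a minor, in time depending only on $k$.

Let $\G\in\mathcal C$ be obtained by subdividing every edge of $G_0$ with $R^2$ new vertices. We enlarge the branch sets to \emph{blocks} $B_v$, $v\in V(H)$. New vertices on an edge inside a branch set join that set. For each edge of $H$, select one edge of $G_0$ representing it and give its new vertices to one of the two branch sets, choosing that of a grid vertex if possible. All other new vertices stay outside the blocks. The blocks are connected, two of them are adjacent iff they are adjacent in $H$, and $|B_x|\ge R^2$ for each grid vertex $x$. The cyclomatic number of $\G$ depends only on $k$.

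\emph{The preferences.}
Identify the elements of each $S_x$ with distinct voters of $B_x$. Each block has an ordered list. A voter of the block accepts exactly the members of the list other than herself, in that order. Voters outside the blocks accept nobody. The list of $B_x$ is $S_x$, in any order. For an edge $e$ from $x$ to $y$ in direction $c$:
\begin{itemize}
\item the list of $B_{m_e}$ consists of $S_x$ and $S_y$, sorted by decreasing $c$-th coordinate, with $S_y$ first in case of ties;
\item we pick $z_i\in B_{e_i}$, and the lists of $B_{e_1},B_{e_2},B_{e_3}$ are $(S_y,z_2,z_1)$, $(z_3,z_2)$ and $(z_1,z_3)$.
\end{itemize}

\emph{Correctness.}
In an equilibrium, every block $B$ has the following property.
\begin{quote}
$(*)$ If some member of the list of $B$ is the guru of a voter in or adjacent to $B$, then the first such member $g$ is the guru of all of $B$.
\end{quote}
Indeed, let $j\in B$ have a neighbor with guru $g$. If $j=g$, she votes. Otherwise she accepts $g$, so her guru is in the list and comes no later than $g$; hence it is $g$. As $B$ is connected, $(*)$ follows.

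The voters of $S_x$ have their gurus in $S_x$. By $(*)$, all of $B_x$ has one guru $s_x$, the only voting member of $S_x$. Suppose that $(s_x)_c>(s_y)_c$ for an edge $e$ as above. Then $B_{m_e}$ has guru $s_x$ by $(*)$. A chain leaving $B_{e_1}\cup B_{e_2}\cup B_{e_3}$ either enters $B_{m_e}$ or stops at a voter outside the blocks. So nobody in these three blocks has a guru in $S_y$. Take indices modulo 3. If $z_{i+1}$ votes, $(*)$ makes her the guru of $B_{e_{i+1}}$ and then of $B_{e_i}$, so $z_i$ does not vote. If $z_{i+1}$ does not vote, $z_i$ has no acceptable guru and votes. This is impossible on a cycle of length three. Hence the $s_x$ solve the tiling instance.

Conversely, take a solution. Let the voters $s_x$, the voters $z_3$ and the voters outside the blocks vote. By delegating along spanning trees, give guru $s_y$ to $B_y$ and to the blocks $B_{m_e},B_{e_1}$ of the edges $e$ ending at $y$. Likewise give guru $z_3$ to $B_{e_2}\cup B_{e_3}$. Everybody is stable by Observation~\ref{obs}.

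For the last assertion, note that $H$ is a minor of a grid of side $O(k)$, and thus of a hexagonal grid of side $O(k)$. Take the latter as $G_0$. Then $\G$ is planar, has maximum degree 3, and has treewidth $O(k)$.
\end{proof}

\section{Algorithms on Social Networks of Bounded Treewidth}\label{sec:alg}

\subsection{Equilibria and labelings}

A \emph{labeling} $\ell$ chooses $\ell(i)\in L(i)$ for each voter. It is \emph{compatible} if $\ell(i)\succeq_i\ell(j)$ whenever $j\in\Nb(i)$. Let $\G_\ell$ be the spanning subgraph of $\G$ formed by the edges whose ends have equal labels. Voter $i$ is an \emph{anchor} if $\ell(i)=\delta(i)$, and $\ell$ is \emph{anchored} if every component of $\G_\ell$ contains an anchor.

\begin{proposition}\label{prop:label}
The maps $\gu(\cdot,d)$, for $d$ an equilibrium, are exactly the compatible anchored labelings. An equilibrium can be computed from its labeling in polynomial time.
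\end{proposition}

\begin{proof}
If $d$ is an equilibrium, stability says that $\ell=\gu(\cdot,d)$ is a compatible labeling. A voter with label $0$ is an anchor. The chain of any other voter is a path of $\G_\ell$ ending at her guru, who is an anchor.

Conversely, let each anchor $i$ choose $\delta(i)$, and let every other voter delegate along a shortest path of $\G_\ell$ to the set of anchors. Then $\gu(\cdot,d)=\ell$. Compatibility and $\ell(i)\in L(i)$ give stability.
\end{proof}

\subsection{Solving existence and optimization problems}

\begin{theorem}\label{thm:alg}
Given a tree decomposition of the SN of width $t$, \textbf{MINCOST} can be solved
\begin{itemize}
\item[(i)] in time $(2a+1)^tn^{O(1)}$, with error probability at most $2^{-n}$;
\item[(ii)] deterministically in time $(9a+1)^tn^{O(1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $a<n$. Write $\Phi(\ell)=\sum_i\Phi_i(\ell(i))$. Both algorithms evaluate a sum, over all assignments of states to voters, of a product of vertex factors and edge factors. We use the usual dynamic program on a nice tree decomposition with empty root bag. Each bag has a table indexed by the states of its voters. An edge factor is multiplied in at one bag containing the edge. When a voter is forgotten, we multiply by her factor and sum over her states. At a join, tables are multiplied entry by entry.

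(i) Let $U=\sum_i|L(i)|$, and draw independent uniform weights $w(i,g)\in\{1,\dots,2U\}$ for $g\in L(i)$. Put
\[
W(\ell)=(2Un+1)\,\Phi(\ell)+\sum_i w(i,\ell(i)).
\]
The isolation lemma~\cite{MVV} states that, for such weights, any nonempty family of subsets of a $U$-element set has a unique lightest member with probability at least $1/2$. Apply it to the optimal equilibrium labelings, if there are any. With probability at least $1/2$, a unique equilibrium labeling $\ell^*$ minimizes $W$, and it is optimal.

The state of a voter is her label together with a bit, which must be 0 if she is an anchor. She has at most $2a+1$ states. Her factor is $X^{(2Un+1)\Phi_i(\ell(i))+w(i,\ell(i))}$. The factor of an edge is 1 if its two compatibility conditions hold and its ends have different labels or equal bits. Otherwise it is 0.

A compatible labeling with $u$ anchorless components admits exactly $2^u$ valid choices of bits. By Proposition~\ref{prop:label}, the total sum modulo 2 is therefore $\sum_\ell X^{W(\ell)}$, taken over equilibrium labelings. It has polynomial degree and is computed in time $(2a+1)^{t}n^{O(1)}$.

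If isolation succeeds, the lowest term is $X^{W(\ell^*)}$. We test whether $\ell^*(i)=g$ by fixing the label of $i$ to $g$ and checking whether this term remains. We run the procedure $n$ times and return the best verified equilibrium found. If none is found, we report that none exists.

(ii) Let $\tau(\ell)$ be the determinant of the Laplacian of $\G_\ell$ with the rows and columns of the anchors removed. By the matrix-tree theorem, it counts the spanning forests of $\G_\ell$ with exactly one anchor per tree. So $\tau(\ell)\ge0$, with strict inequality iff $\ell$ is anchored. It suffices to compute
\[
\sum_{\ell\text{ compatible}}\tau(\ell)X^{\Phi(\ell)}\in\mathbb Z[X].
\]
This polynomial is zero iff there is no equilibrium. Otherwise its lowest degree is the optimum, and fixing labels one at a time yields an optimal labeling.

Take anticommuting generators $\xi_i,\eta_i$ of an exterior algebra for the non-anchors, and set $\xi_i=\eta_i=0$ for anchors. By the Leibniz formula, the coefficient of $\prod_i\xi_i\eta_i$ in $\exp(\sum_{i,j}A_{ij}\xi_i\eta_j)$ is $\det A$, for any matrix $A$ indexed by the non-anchors. For our reduced Laplacian, the exponent is the sum of $(\xi_i-\xi_j)(\eta_i-\eta_j)$ over the edges of $\G_\ell$. These terms commute and have square zero. Hence $\tau(\ell)$ is the coefficient of that product in
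\[
\prod_{ij\in E(\G_\ell)}\bigl(1+(\xi_i-\xi_j)(\eta_i-\eta_j)\bigr).
\]

Run the dynamic program with labels as states and vertex factors $X^{\Phi_i(\ell(i))}$. An edge has factor 0 if it violates compatibility, the factor just displayed if its labels are equal, and 1 otherwise. All factors are of even degree, so they commute. When a non-anchor $i$ is forgotten, keep only the monomials containing both her generators, and factor out $\xi_i\eta_i$. This is correct because no remaining factor involves these generators.

An entry whose bag has $s$ non-anchors involves only $2s$ generators. Multiplying two such entries takes at most $3^{2s}$ products of coefficients, one for each pair of disjoint sets of generators. The sum of $9^s$ over the labelings of a bag is at most $(9a+1)^{t+1}$. All integers have absolute value at most $(a+1)^n5^{|E(\G)|}$, and the time bound follows.
\end{proof}

\begin{corollary}\label{cor}
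\textbf{EX}, \textbf{MEMB}, \textbf{MINDIS} and \textbf{MINABST} are FPT in the treewidth $t$ and $\mathtt{maxa}$, and are solvable in time $n^{O(t)}$ for unrestricted preferences. Moreover, \textbf{EX} is polynomial on a class $\mathcal C$ iff $\mathcal C$ has bounded treewidth, in each of the following cases:
\begin{itemize}
\item[(i)] $\mathcal C$ is recursively enumerable and closed under subdivision, and $\mathrm{FPT}\neq\mathrm{W}[1]$;
\item[(ii)] $\mathcal C$ is closed under minors, and $\mathrm P\ne\mathrm{NP}$.
\end{itemize}
\end{corollary}

\begin{proof}
A decomposition of width $O(t)$ can be found in time $2^{O(t)}n^{O(1)}$~\cite{book}. The upper bounds then follow from Theorem~\ref{thm:alg}(ii) and $\mathtt{maxa}<n$. Hardness in case (i) is Theorem~\ref{thm:class}.

In case (ii), a class of unbounded treewidth contains all planar graphs~\cite{RS}. A \emph{kernel} of a digraph is an independent set containing an out-neighbor of every other vertex. Deciding whether a planar digraph has one is NP-complete~\cite{Fra}. Take the underlying graph as SN, with no abstainers, and let each voter accept her out-neighbors. By Observation~\ref{obs}, the sets of voting voters of equilibria are exactly the kernels, as shown for complete SNs in~\cite{EGP19}.
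\end{proof}

\section{Convergence of delegation dynamics in trees}\label{sec:conv}

\subsection{Short sequences of best responses}

\begin{theorem}\label{thm:conv}
Let the SN be a forest. For every preference profile and every starting delegation function, some sequence of at most
\[
3n+\sum_{i\in\N}|\Acc(i)|\ \le\ n(a+3)
\]
moves leads to an equilibrium.
\end{theorem}

The difficulty is that a voter's guru may get worse without her moving, so a subtree may have to be stabilized again and again. We avoid this by postponing moves. If a subtree would end up following its parent, we leave it untouched until the parent's guru is final.

Components do not interact, so consider one rooted tree. Let $\T_v$ be the subtree at $v$. A voter \emph{looks up} if she delegates to her parent; the root gets a dummy parent. An \emph{offer} to $v$ is an outcome $b\notin\T_v$. In the game $\Gamma(v,b)$, the players are the voters of $\T_v$, and the parent of $v$ is treated as a neighbor whose guru is always $b$. We use three facts.
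\begin{itemize}
\item[(F1)] Let $u$ be a child of $v$, and freeze all choices outside $\T_u$. Put $b_u=0$ if $v$ delegates to $u$, and let $b_u$ be the guru of $v$ otherwise. Then gurus, stability and moves in $\T_u$ are those of $\Gamma(u,b_u)$. Indeed, in the first case looking up closes a cycle and gives $0$, and in the second case the chain of $v$ avoids $\T_u$.
\item[(F2)] No move of $\Gamma(v,0)$ makes $v$ start looking up, since she would abstain instead.
\item[(F3)] While $v$ does not look up, the offer to $v$ affects neither the gurus in $\T_v$ nor the moves of the voters other than $v$.
\end{itemize}

A \emph{configuration} of $\T_v$ consists of the choices of its voters and a set of \emph{marked} voters, none of whom looks up. Let $\rho_x(g)$ be the number of outcomes that $x$ strictly prefers to $g$. The \emph{credit} of a marked voter $x$ with guru $g$ is $\rho_x(g)$. The credit of an unmarked voter $x$ is $|\Acc(x)|+3$. Let $\Psi_x$ be the total credit in $\T_x$.

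A \emph{completion} of a marked voter $x$ is a sequence of at most $\Psi_x$ moves of $\Gamma(x,0)$ that leads from the current choices to an equilibrium and never changes the guru of $x$. In particular, $x$ does not move. By (F3), a completion also leads to an equilibrium of $\Gamma(x,b)$ if $x$ likes her guru at least as much as $b$. A configuration is \emph{valid} if every marked voter has a completion. Note that $\Psi_x$ and the completions of $x$ depend only on the configuration inside $\T_x$.

\begin{proposition}\label{prop:main}
Let $C$ be a valid configuration of $\T_v$ and $b$ an offer to $v$. Put $\kappa=0$ if $v$ is marked in $C$, and $\kappa=2$ otherwise. Then $\Gamma(v,b)$ has a sequence of $m\ge0$ moves from $C$ of one of two types.
\begin{itemize}
\item[(A)] It ends in an equilibrium in which $v$ looks up, and $m\le\Psi_v(C)$.
\item[(B)] With suitable marks, it ends in a valid configuration $C'$ in which $v$ is marked and likes her guru at least as much as $b$, and
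\[
m+\Psi_v(C')\le\Psi_v(C)-\kappa.
\]
\end{itemize}
\end{proposition}

\begin{proof}
We use induction on $|\T_v|$; the argument also covers leaves. If $v$ is marked and likes her guru at least as much as $b$, the empty sequence has type (B). Otherwise, remove the mark of $v$ if she has one. We shall keep a valid configuration in the subtree of each child.

Let $g$ denote the current guru of $v$. Call an outcome \emph{safe} if it is $v$, $0$, $b$, or the guru of a marked child. Let $h$ denote the currently safe outcome that $v$ likes best. Define
\[
\psi=\rho_v(h)+\mathbf 1_{g\ne h},\qquad
\Theta=\psi+\sum_{u\text{ child of }v}\Psi_u .
\]
If $v$ was marked, then $b\succ_v g$, so initially $\psi\le\rho_v(b)+1\le\rho_v(g)$. If she was not, then $\psi\le\rho_v(\delta(v))+1=|\Acc(v)|+1$. Thus the initial value $\Theta_0$ satisfies
\begin{equation}\label{eq:init}
\Theta_0\le\Psi_v(C)-\kappa .
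\end{equation}

\emph{The procedure.}
A child is \emph{content} if she is marked and likes her guru at least as much as $g$. Whenever we play a sequence of type (B) in a subtree, we adopt its marks. We perform Step 0 once, and then Steps 1 and 2 as long as one of them applies.
\begin{description}
\item[Step 0.] If $v$ delegates to an unmarked child $u$ and $\Gamma(u,0)$ has a sequence of type (B), play it.
\item[Step 1.] If $v$ is unstable, let her move. If she now delegates to an unmarked child $u$, also play a sequence of type (B) of $\Gamma(u,0)$.
\item[Step 2.] Suppose that $v$ is stable, that $u$ is a child who is not content, and that $v$ does not delegate to $u$. If $\Gamma(u,g)$ has a sequence of type (B), play it.
\end{description}
By (F1), all these moves are moves of $\Gamma(v,b)$. The sequence needed in Step 1 exists. Indeed, $u$ and $v$ had different gurus before the move, so $u$ does not look up. Then (F2) excludes type (A), and induction provides type (B).

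The following holds after Step 0 and after each later step.
\begin{quote}
(I) If $v$ delegates to an unmarked child $u$, then $\Gamma(u,0)$ has a sequence of type (A).
\end{quote}
After Step 0 this follows from the induction hypothesis. After Step 1 it is vacuous. Step 2 changes neither the choice of $v$ nor the subtree into which she delegates. In the situation of (I), $u$ looks up by (F2), so $g=0$. Consequently, after every step $g$ is $v$, $0$, $b$, or the guru of a marked child to whom $v$ delegates. In particular $g$ is safe, and $g=h$ if $v$ is stable.

\emph{Counting the moves.}
We claim that a step with $k$ moves lowers $\Theta$ by at least $k$, and that Steps 1 and 2 always lower it by at least 1.
\begin{itemize}
\item If Step 0 plays a sequence, $\Psi_u$ drops by at least $k+2$. Safe outcomes stay safe, so $\psi$ rises by at most 1.
\item If Step 1 plays a sequence in a subtree, $\Psi_u$ drops by at least $(k-1)+2$. Again $\psi$ rises by at most 1. So $\Theta$ drops by at least $k\ge1$.
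\item If Step 1 consists only of the move of $v$ and marks nobody, her new guru is safe. As she plays a best response, it equals $h$. Her old guru was different, so $\psi$ drops by 1.
\item Before Step 2 we have $g=h$, and the step leaves $g$ unchanged and safe. So either $h$ is unchanged, or $\rho_v(h)$ drops by at least 1. In both cases $\psi$ does not rise. Meanwhile $\Psi_u$ drops by at least $k$, and by at least 2 if $u$ was unmarked. If $u$ was marked, she was not content, so her guru changes and $k\ge1$.
\end{itemize}
Since $\Theta\ge0$, the procedure stops. If it has made $m$ moves, then at that point
\begin{equation}\label{eq:end}
m+\Theta\le\Theta_0,\qquad v\text{ is stable},\qquad \psi=\rho_v(g).
\end{equation}

\emph{The postponed moves.}
For each child $u$ we choose a sequence of at most $\Psi_u$ moves leading to an equilibrium of $\Gamma(u,b_u)$. If $u$ is content, or if she is marked and $v$ delegates to her, take her completion. Otherwise take a sequence of type (A). It exists by (I) if $v$ delegates to $u$. If not, it exists by induction, since Step 2 does not apply. Let $S$ be the concatenation of these sequences.

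The guru $g$ never changes during $S$. Only a child to whom $v$ delegates could change it. Such a child either keeps her guru, or looks up throughout by (F2). Thus the offers $b_u$ are constant, and $S$ is a sequence of moves of $\Gamma(v,b)$. At its end every child has her previous guru or $g$, so $v$ is still stable. Hence $S$ leads to an equilibrium of $\Gamma(v,b)$ in at most $\Theta$ moves.

If $v$ looks up, play $S$. By \eqref{eq:init} and \eqref{eq:end}, the whole sequence has type (A). Otherwise do not play $S$, but mark $v$, and call the resulting configuration $C'$. Then $\Psi_v(C')=\Theta$, and by (F3) $S$ is a completion of $v$. So $C'$ is valid. Stability gives $g\succeq_v b$, and \eqref{eq:init} and \eqref{eq:end} give the inequality of type (B).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
In each component, apply Proposition~\ref{prop:main} to the root with offer $0$ and no marks. The root does not look up, so by (F2) we obtain a sequence of type (B). Follow it by the completion of the root. The total number of moves is at most the initial credit $\sum_i(|\Acc(i)|+3)$.
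\end{proof}

The bound is optimal up to a constant factor for all $2\le a\le n$, and up to a factor $1+o(1)$ when $a\to\infty$ and $a=o(n)$.

\begin{theorem}\label{thm:low}
For all $2\le a\le n$, there are a path of $n$ voters, each accepting at most $a$ gurus, and a starting delegation function from which every sequence of moves leading to an equilibrium has length $(a-1)(n+1-a/2)$.
\end{theorem}

\begin{proof}
Place voters $1,\dots,a$ and $n-a$ \emph{relays} on a path in the order
\[
\dots,5,3,1,\ \text{relays},\ 2,4,6,\dots
\]
There are no abstainers. Relays accept $\{1,\dots,a\}$, voter $k$ accepts $\{1,\dots,a\}\setminus\{k-1,k\}$, and everyone prefers larger numbers among those she accepts. In $d_k$, voter $k$ votes and all others delegate towards her. We start from $d_1$.

For $k<a$, the only unstable voter in $d_k$ is $k+1$, and her move is to vote. The path is then split into two intervals, with gurus $k+1$ and $k$. Everyone votes or accepts her guru, so only the two voters at the boundary can be unstable. The voters strictly between $k+1$ and $k$ are the relays and $1,\dots,k-1$. All of them, as well as $k$ and $k+1$, prefer outcome $k+1$ to outcome $k$. Hence the only unstable voter is the boundary voter with guru $k$, and her move shifts the boundary by one. This goes on until $k$ herself moves, which gives $d_{k+1}$.

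So exactly $n-a+k+1$ forced moves lead from $d_k$ to $d_{k+1}$, and $d_a$ is an equilibrium. Summing over $k=1,\dots,a-1$ gives the claim.
\end{proof}

\subsection{A token order that ignores the preferences}

The order of moves in Theorem~\ref{thm:conv} depends on the profile and on the starting point. A longer order works for all of them at once.

\begin{theorem}\label{thm:obl}
Given a forest and $a$, one can construct a sequence of at most $n(a+3)^{1+\log_2n}$ voters with the following property. For every profile with $\mathtt{maxa}\le a$ and every starting delegation function, a BRD whose token follows this sequence ends in an equilibrium.
\end{theorem}

\begin{proof}
For each connected set $D$ of voters we define a word $W(D)$ after which all voters of $D$ are stable, whatever the starting point. Choose $c\in D$ such that the components $D_1,\dots,D_r$ of $D\setminus\{c\}$ have size at most $|D|/2$. Put
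\[
V=W(D_1)\cdots W(D_r),\qquad W(D)=V\,(V\,c)^{a+1}\,V .
\]
Induction gives $|W(D)|\le|D|(a+3)^{1+\log_2|D|}$.

Since the SN is a forest, moves in $D_i$ can affect the guru of $c$, or the stability of another $D_j$, only when $c$ delegates into $D_i$. After the first $V$, the component into which $c$ delegates, if any, is stable. After the second $V$, all components are stable.

If $c$ is stable when she gets the token, all of $D$ is stable and nobody moves again. Otherwise she moves. If she now delegates to some $u\in D_i$, then $u$ does not delegate to $c$. So the gurus in $D_i$ are unchanged, and $D_i$ remains stable. In all cases, the next $V$ stabilizes all components without changing the guru of $c$, and the argument repeats.

The gurus that $c$ obtains by her successive moves are therefore strictly improving members of $L(c)$. If she moves $a+1$ times, she has her first choice and is stable. Concatenating the words of the components of the forest completes the proof.
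\end{proof}

\section{Conclusion and Future Works}

On a tree, voters are never more than $n(a+3)$ best responses away from an equilibrium. On other SNs, and under standard complexity assumptions, bounded treewidth is the exact limit of tractability for the classes of Corollary~\ref{cor}, and $2a+1$ is the optimal base for randomized algorithms when $a\ge2$.

Three questions remain. First, our proof of Theorem~\ref{thm:conv} does not find the short sequence in polynomial time, and the order of Theorem~\ref{thm:obl} is guaranteed to have polynomial length only for bounded $a$. Is there an order of polynomial length that depends on the tree alone? Second, can a deterministic algorithm attain the base $2a+1$? Third, our algorithms handle additive objectives. It would be interesting to obtain equally precise bounds for minimizing the largest voting power of a guru.

\end{document}
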